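# TWO-SOURCE RESOLUTION AND EXACT ATOMIC DECOMPOSITION WITH ARBITRARY FREQUENCY PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study atomic decomposition over complex exponentials whose frequencies are confined to a known closed set $E$, with complete and noise-free data. We compare the number of samples needed to recover every signal with frequencies in a finite set $S\subseteq E$ with the number needed to resolve the points of $S$ two at a time. In one dimension these numbers differ by at most an absolute constant factor, for every $E$, every $S$, and any number of snapshots. The same holds for product sets in $d$ dimensions, with a constant that depends only on $d$. For general sets in dimension $d\ge2$, the largest possible ratio, counted in samples per axis, is of order $\sqrt{|S|}$. For a union of a fixed number of intervals, we obtain the resolution limit, up to constant factors, in terms of equilibrium measures.

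*Index Terms*— Atomic decomposition, super-resolution, prior information, Chebyshev polynomials, array processing.

## 1. INTRODUCTION

A standard way to extract a few sinusoids from uniform samples, without choosing a frequency grid, is to solve

$$
\begin{array}{ll}
\text{minimize} & \sum_k \|x_k\|_2\\
\text{subject to} & \sum_k a_n(\omega_k)x_k^H=Y,\qquad \omega_k\in E .
\end{array}\tag{1}
$$

Here $a_n(\omega)=n^{-1/2}(1,e^{j\omega},\dots,e^{j(n-1)\omega})$, the $m$ columns of $Y$ are the snapshots, and $E$ is a closed set of admissible frequencies, which we call the *prior*. The variables are finitely many distinct frequencies $\omega_k$ and nonzero vectors $x_k\in\mathbf C^m$.

When $E$ is the whole circle, the behavior of (1) is well understood. It returns the true decomposition if the frequencies are separated by a fixed multiple of $1/n$, however many there are. It can fail for just two frequencies if they are closer than a smaller multiple of $1/n$ [1, 2]. Rayleigh's practice of measuring resolution with two sources is therefore justified, up to a constant factor.

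Chao and Vandenberghe [3, 4] gave a semidefinite programming (SDP) formulation of (1) for an interval $E$, as a special case of a theorem on matrix pencils. Unions of intervals are handled with one matrix variable per interval; see also [5, 6]. The experiments in [3] show that interval constraints can improve the estimates considerably. This raises the question of which sets of frequencies are recovered under a given prior.

The analysis in [5] provides a dual certificate, and relaxes it when the prior nearly locates each frequency. Recovery theorems without translation invariance are known for polynomial moments on an interval [7] and for kernels that satisfy curvature and decay assumptions [8]. In approximation theory, Dubiner [9] measured the distance between two points by the variation of bounded polynomials. Polynomials that decay quickly in this distance exist on convex bodies [9, 10], and related sampling questions on uniformly perfect subsets of the line are treated in [11]. To our knowledge, none of these results determines the resolution limit for an arbitrary prior. The difficulty is that a prior changes the resolution in a highly nonuniform way, and there is no explicit kernel from which to build a certificate.

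In this paper we determine, up to constants, how far the two-source test can be trusted. In §2 we show that it is accurate within an absolute constant factor for every prior in one dimension, and within a factor $O(\sqrt r)$ for $r$ sources in any dimension. Section 3 works out the case of interval constraints, and constructs two-dimensional priors for which the factor $\sqrt r$ is attained. Section 4 discusses the scope of the results.

## 2. EXACT RECOVERY WITH A PRIOR

### 2.1. Dictionary

Let $\mathbf T=\mathbf R/2\pi\mathbf Z$. For $\omega\in\mathbf T^d$, let $a_n(\omega)$ be the vector with entries $n^{-d/2}e^{jk^T\omega}$, $k\in\{0,\dots,n-1\}^d$. Thus $n$ is the number of samples per axis. For a closed set $E\subseteq\mathbf T^d$, we write $\|Y\|_E$ for the optimal value of (1).

Let $S\subseteq E$ be a set of $r\ge2$ *sources*. We say that $S$ is *recovered* with $n$ samples per axis if, for every $m$ and all $x_s\in\mathbf C^m$, the decomposition $Y=\sum_{s\in S}a_n(s)x_s^H$ (with zero terms omitted) is the unique solution of (1). The least such $n$ is denoted $n_{\rm all}$.

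We define $n_{\rm pair}$ as the least $n$ such that

$$
\|a_n(s)+a_n(t)\|_E=\|a_n(s)-a_n(t)\|_E=2\tag{2}
$$

for all distinct $s,t\in S$. Condition (2) says that two sources of equal strength, in phase or in opposition, have no cheaper explanation.

Clearly $n_{\rm pair}\le n_{\rm all}$. Both properties persist when $n$ increases, because $a_n$ is a constant multiple of a subvector of $a_{n+1}$.

We denote by $\mathcal P_N$ the real trigonometric polynomials of degree at most $N$ in each variable. The *oscillation* of a function on an arc is its maximum minus its minimum. For $d=1$ the sources cut the circle into $r$ closed arcs. We let $n_{\rm osc}$ be the least $N$ such that, on each of these arcs, some $p\in\mathcal P_N$ with $|p|\le1$ on $E$ has oscillation at least $1$.

### 2.2. Main results

The letter $C$ denotes absolute constants.

**Theorem 2.1** *Let $E\subseteq\mathbf T$ be closed and let $S\subseteq E$ be finite, with at least two points. Then*

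$$
n_{\rm osc}<n_{\rm pair}\le n_{\rm all}\le C\,n_{\rm osc}.\tag{3}
$$

*More generally, if $E=E_1\times\dots\times E_d$ with closed sets $E_i\subseteq\mathbf T$, then*

$$
n_{\rm all}\le C\,d^2\log(2d)\,n_{\rm pair}.\tag{4}
$$

No regularity of $E$ is assumed. It may be a union of any number of intervals, an irregular grid, or a Cantor set. For $E=\mathbf T$, the number $n_{\rm osc}$ is comparable to the reciprocal of the minimum separation, and (3) reduces to the theorem of [1] with a larger constant.

**Theorem 2.2** *For every $d$, every closed $E\subseteq\mathbf T^d$, and every $S\subseteq E$ with $r\ge 2$ points,*

$$
n_{\rm all}\le C\sqrt r\;n_{\rm pair}.\tag{5}
$$

*Conversely, for every $d\ge2$ and $r\ge2$ there exist $E$ and $S$, with $|S|=r$, such that*

$$
n_{\rm all}\ge\tfrac1{40}\sqrt{r-1}\;n_{\rm pair}.\tag{6}
$$

*The set $E$ can be chosen finite, or a finite union of boxes.*

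We prove (3) and (4) in §2.4, (5) in §2.5, and (6) in §3.2.

### 2.3. Dual polynomials

The first two lemmas are versions of the usual duality argument.

**Lemma 2.1** *Let $S'\subseteq E$ be finite and let $\epsilon_s=\pm1$ for $s\in S'$. Suppose*

$$
\Big\|\sum_{s\in S'} a_n(s)\Big\|_E=\Big\|\sum_{s\in S'}\epsilon_sa_n(s)\Big\|_E=|S'|.
$$

*Then some $p\in\mathcal P_{n-1}$ satisfies $|p|\le1$ on $E$ and $p(s)=\epsilon_s$ on $S'$.*

*Proof.* The function $\|\cdot\|_E$ is a norm on the span of the atoms. Choose linear functionals $L_1,L_2$ of norm one that take the value $|S'|$ on the first and second sum, respectively, and extend them linearly to the whole space. The functions $q_i(\omega)=L_i(a_n(\omega))$ have modulus at most one on $E$. This forces $q_1(s)=1$ and $q_2(s)=\epsilon_s$. Take $p=\operatorname{Re}(\bar q_1q_2)$. $\square$

In particular, with $n=n_{\rm pair}$, there are polynomials $p_{st}\in\mathcal P_{n-1}$, for distinct $s,t\in S$, with

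$$
|p_{st}|\le1\text{ on }E,\qquad p_{st}(s)=1,\qquad p_{ts}=-p_{st}.\tag{7}
$$

A *selector of degree $N$* for $S$ is a family $\phi_s\in\mathcal P_N$, $s\in S$, with

$$
\phi_s\ge0\ \text{ and }\ \sum_s\phi_s\le1\ \text{ on }E,\qquad \phi_s(s)\ge7/8 .
$$

Selectors always exist. One can take $7/8$ times a high power of

$$
c_s(\omega)=\prod_{i=1}^d\frac{1+\cos(\omega_i-s_i)}2 .
$$

**Lemma 2.2** *If $S$ has a selector of degree $N$, then $n_{\rm all}\le8N+3$.*

*Proof.* Define the matrix $B$ by $B_{ts}=\phi_s(t)$. The absolute row sums of $I-B$ are at most $1/4$, so those of $B^{-1}$ are at most $4/3$. The polynomials $v_s=\sum_t\phi_t(B^{-1})_{ts}$ therefore satisfy $v_s(t)=\delta_{st}$ on $S$ and $\sum_s|v_s|\le4/3$ on $E$. Put

$$
G=\sum_sv_s^2,\qquad \psi_s=v_s^2\,(2-G)\,c_s\in\mathcal P_{4N+1}.
$$

Then $\psi_s(t)=\delta_{st}$ on $S$. On $E$ we have $G\le16/9$, so $\psi_s\ge0$. Since $G(2-G)\le1$, we also have $\sum_s\psi_s\le\max_sc_s<1$ on $E\setminus S$.

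Let $n=8N+3$. After multiplication by $\exp(j(4N+1)\sum_i\omega_i)$, the function $\psi_s(\omega)$ is a linear function of $a_n(\omega)$. Applying this linear function to an identity $\sum_sa_n(s)x_s^H=\sum_ka_n(\omega_k)z_k^H$, with $\omega_k\in E$, gives

$$
\|x_s\|_2\le\sum_k\psi_s(\omega_k)\|z_k\|_2 .
$$

Summing over $s$ shows that the second decomposition is strictly more expensive, unless all $\omega_k$ lie in $S$. In that case $\psi_s(t)=\delta_{st}$ shows that the two decompositions coincide. $\square$

### 2.4. One-dimensional and product priors

In place of an explicit kernel we use the Chebyshev polynomial of a suitable enlargement of $E$. Let $K\subseteq\mathbf T$ be closed and infinite, and let $N\ge1$. Let $V$ be the error in the best uniform approximation of $\cos N\omega$ from $\mathcal P_{N-1}$ on $K$, scaled so that $\max_K|V|=1$. By the alternation theorem, $V$ takes the values $1$ and $-1$ alternately at $2N$ points of $K$, the *alternation points*.

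It follows that $V$ has $2N$ simple zeros per period, and no nonreal zeros. Between consecutive zeros there is exactly one critical point, and $|V|\ge1$ there. We number the zeros on $\mathbf R$ in increasing order, so that $z_{k+2N}=z_k+2\pi$. The set $\{|V|\le1\}$ is a union of closed intervals $B_k\ni z_k$ with disjoint interiors, and $V$ maps each of them monotonically onto $[-1,1]$. These *bands* are a classical tool; see [12]. Define

$$
\lambda_k(x)=\frac{V(x)}{V'(z_k)(x-z_k)},\qquad k\in\mathbf Z .
$$

The key fact is that these functions decay like the sinc function when distance is counted in bands, whatever the set $K$.

**Lemma 2.3** *Let $x\in B_i$. Then $\lambda_i(x)\ge1/e$, and $|\lambda_k(x)|\le2$ for all $k$. Moreover,*

$$
|\lambda_k(x)|\le\frac e{|k-i|-1}\qquad\text{if }|k-i|\ge2 .
$$

*Proof.* Fix $k$ and put $U(u)=\pm V(z_k+u/|V'(z_k)|)$, with the sign chosen so that $U'(0)=1$. In this variable, $\lambda_k=U(u)/u$. Hadamard's factorization theorem gives

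$$
U(u)=ue^{\gamma u}\prod_\zeta(1-u/\zeta)e^{u/\zeta},\tag{8}
$$

where $\gamma$ and the zeros $\zeta\ne0$ are real. Hence $h(u)=\log(U(u)/u)$ is concave between the two zeros adjacent to $0$, with $h(0)=0$ and $h'(0)=\gamma$.

On the band that contains $0$ we have $U'\ge0$, that is, $uh'(u)\ge-1$. Concavity gives $h(u)\ge uh'(u)\ge-1$. This is the first claim.

Concavity also gives $|U(u)|\le|u|e^{\gamma u}$ on this band. At an endpoint with $\gamma u\le0$ we obtain $1\le|u|e^{-|\gamma u|}$, so

$$
|\gamma|\le|\gamma u|e^{-|\gamma u|}\le1/e .
$$

Thus $U(u)/u\le e^{|u|/e}$ on the band. It follows that the band contains $[-1/2,1/2]$, and that $U(u)/u<2$ on this interval. If $|u|\ge1/2$ and $|U(u)|\le1$, then $|U(u)/u|\le2$ as well. This is the second claim.

For each $c\in[-1,1]$, the polynomial $V-c$ has $2N$ real zeros per period, counted with multiplicity. Hence $U$ omits $[-1,1]$ in the open upper half-plane. There the function

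$$
g=\log\big|U+\sqrt{U^2-1}\big|,
$$

with the branch of modulus greater than one, is positive and harmonic, and $|U|\le e^g$. By the Poisson representation of positive harmonic functions, $g(jy)/y$ is nonincreasing in $y>0$. Since $U(jy)=jy+O(y^2)$, its limit at $y=0$ is $1$. Together with (8) this gives

$$
y^2\prod_\zeta(1+y^2/\zeta^2)=|U(jy)|^2\le e^{2y}.
$$

Let $u$ correspond to a point of $B_i$, and let $\nu=|k-i|-1\ge1$. At least $\nu$ zeros satisfy $0<|\zeta|\le|u|$. Taking $y=\nu$ gives $(\nu/|u|)^\nu\le e^\nu$. Therefore $|U(u)/u|\le1/|u|\le e/\nu$. $\square$

The next lemma is a comparison of Sturm type. It says that $V$ oscillates wherever some bounded polynomial of lower degree does.

**Lemma 2.4** *Let $Q\in\mathcal P_{N-1}$ satisfy $|Q|\le1$ on $K$. If $Q$ takes the values $\pm1$ alternately at $\nu$ points of an arc $J\subseteq K$, then $J$ contains at least $\nu-3$ zeros of $V$.*

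*Proof.* Suppose $J$ contains $\nu'$ alternation points. Label each alternation point outside $J$ with the value of $V$, and each of the $\nu$ given points with the value of $-Q$. At every labeled point, $V-Q$ is zero or has the sign of the label. Around the circle, the labels change at least $(2N-\nu'-1)+(\nu-1)$ times, and the number of changes is even.

A nonzero element of $\mathcal P_N$ cannot be alternately nonnegative and nonpositive at $2N+2$ points. Indeed, its values at these points satisfy a linear relation with nonzero coefficients of alternating sign, so they would all vanish. Since $V-Q\ne0$, the labels change at most $2N$ times. Hence $\nu'\ge\nu-2$. There is a zero of $V$ between any two consecutive alternation points. $\square$

We now combine the two lemmas into an approximate partition of unity.

**Lemma 2.5** *Let $E\subseteq\mathbf T$ be closed and nonempty, $n\ge1$, and $0<\eta\le1$. Let $\mathcal F\subset\mathcal P_n$ be a finite set of polynomials bounded by one in modulus on $E$. Call distinct points $x,y\in E$ separated if, on each of the two closed arcs joining them, some member of $\mathcal F$ has oscillation at least $2\eta$.*

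*Then there are finitely many trigonometric polynomials $g_k$ of degree at most $C\eta^{-2}\log(2/\eta)\,n$, and index sets $\Lambda(x)$ for $x\in E$, such that*

$$
g_k\ge0\ \text{ and }\ \sum_kg_k\le1\ \text{ on }E,\qquad\sum_{k\in\Lambda(x)}g_k(x)\ge1-\eta ,
$$

*and $\Lambda(x)\cap\Lambda(y)=\emptyset$ whenever $x$ and $y$ are separated.*

*Proof.* Define

$$
K=\{\omega\mid |p(\omega)|\le2\text{ for all }p\in\mathcal F\}.
$$

This is a closed neighborhood of $E$. Let $V$ be its Chebyshev polynomial of degree $N$, where

$$
L=\lceil4e^4/\eta\rceil+1,\qquad M=\lceil2\pi(2L+5)/\eta\rceil,\qquad N=Mn+1.
$$

For $x\in E$ choose a band $B_i$ containing $x$, and let $\Lambda(x)=\{i-L,\dots,i+L\}$ modulo $2N$.

Suppose $x$ and $y$ are separated. Move from $x$ along either arc toward $y$, and stop when $\max_{p\in\mathcal F}|p(\omega)-p(x)|$ first equals $\eta$. By assumption this happens no later than at $y$. The arc $J$ traversed lies in $K$, since $|p|\le1+\eta$ on $J$ for all $p\in\mathcal F$.

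For the maximizing $p$, the function $\arccos(p/2)$ changes by at least $\eta/2$ on $J$. Therefore

$$
Q=\cos(M\arccos(p/2))\in\mathcal P_{N-1}
$$

takes the values $\pm1$ alternately at $2L+5$ points of $J$. Also $|Q|\le1$ on $K$. By lemma 2.4, each of the two arcs joining $x$ and $y$ contains at least $2L+2$ zeros of $V$. The band indices of $x$ and $y$ thus differ by at least $2L+1$ in both directions around the circle, so $\Lambda(x)\cap\Lambda(y)=\emptyset$.

Next define, for $k=1,\dots,2N$,

$$
h_k(\omega)=\sum_{l\in\mathbf Z}\lambda_{k+2Nl}(\omega)^2
=\frac{V(\omega)^2}{4V'(z_k)^2\sin^2((\omega-z_k)/2)}\in\mathcal P_{2N},
$$

and let $H=\sum_kh_k$. For $x\in E$, lemma 2.3 gives

$$
e^{-2}\le H(x)\le12+\frac{e^2\pi^2}3<37,\qquad
\sum_{k\notin\Lambda(x)}\frac{h_k(x)}{H(x)}\le\frac{2e^4}{L-1}\le\frac\eta2 .
$$

With $b=\lceil37e^2\log(2/\eta)\rceil$, put

$$
g_k=h_k\,\frac{1-(1-H/37)^b}{H}\in\mathcal P_{2Nb}.
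$$

On $E$ these polynomials are nonnegative, and their sum lies in $[1-\eta/2,1]$. The sum over $\Lambda(x)$ at the point $x$ is at least $(1-\eta/2)^2\ge1-\eta$. $\square$

*Proof of Theorem 2.1.* Let $d=1$. The inequality $n_{\rm osc}<n_{\rm pair}$ follows from (7). For the upper bound, apply lemma 2.5 with $\eta=1/8$ and the $r$ polynomials in the definition of $n_{\rm osc}$. Every arc joining two sources contains an arc between consecutive sources, so all pairs of sources are separated. Hence $\phi_s=\sum_{k\in\Lambda(s)}g_k$ is a selector of degree at most $Cn_{\rm osc}$, and lemma 2.2 gives (3).

Now let $E$ be a product set. For distinct $s,t\in S$, pass from $s$ to $t$ by changing one coordinate at a time. All intermediate points lie in $E$. In one of the steps, say in coordinate $i$, the value of $p_{st}$ changes by at least $2/d$. Freezing the other coordinates gives a univariate polynomial, bounded by one on $E_i$, whose values at $s_i$ and $t_i$ differ by at least $2/d$. We put it in a family $\mathcal F_i$.

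After doing this for all pairs, apply lemma 2.5 to each $(E_i,\mathcal F_i)$ with $\eta=1/(8d)$, and define

$$
\phi_s(\omega)=\prod_{i=1}^d\ \sum_{k\in\Lambda_i(s_i)}g_{ik}(\omega_i).
$$

The sets $\Lambda_1(s_1)\times\dots\times\Lambda_d(s_d)$, $s\in S$, are pairwise disjoint, so $\sum_s\phi_s\le1$ on $E$. Also $\phi_s(s)\ge(1-\eta)^d\ge7/8$. Lemma 2.2 gives (4). $\square$

### 2.5. General priors

For a general prior we use only the polynomials (7), and write $n=n_{\rm pair}$. The construction borrows two ideas from quantum query complexity. One is the repeated halving of a set of candidates, as in oracle identification [13]. The other is the interleaving of amplification and error reduction, due to Høyer, Mosca and de Wolf [14]. We need no results from that theory.

**Lemma 2.6** *Let $S'\subseteq S$ have $\rho\ge2$ points, and let $b\ge1$ be an integer. There are finitely many trigonometric polynomials $\theta_\alpha$ of degree at most $54b^2\sqrt\rho\,n$, and sets $S_\alpha\subseteq S'$ with $|S_\alpha|\le\rho/2$, such that $\theta_\alpha\ge0$ and $\sum_\alpha\theta_\alpha=1$ on $E$, and*

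$$
\sum_{\alpha:\ t\notin S_\alpha}\theta_\alpha(t)\le\varepsilon_b:=e^{-b}+8b\,2^{-b}\qquad\text{for all }t\in S'.
$$

*Proof.* Call $s\in S'$ *regular* if, for some other point $t\in S'$, the set $\{u\in S'\mid p_{st}(u)>0\}$ has at most $\rho/2$ elements. Fix such a $t$, call this set $S_s$, and let $\chi_s=(1+p_{st})/2$. Then $0\le\chi_s\le1$ on $E$, $\chi_s(s)=1$, and $\chi_s\le1/2$ on $S'\setminus S_s$.

Since $p_{ts}=-p_{st}$, at least one of any two points is regular. The set $S_0$ of points that are not regular therefore has at most one element.

Let $I=\lceil\log_9\rho\rceil$. For regular $s$ define $w_{s,0},\dots,w_{s,I}$ by

$$
w_{s,0}=\chi_s^b/\rho,\qquad W_i=\sum_sw_{s,i},\qquad
w_{s,i+1}=w_{s,i}\,(3-4W_i)^2\,\chi_s^{b+i+1}.
$$

The function $W(3-4W)^2$ maps $[0,1]$ into itself, as it takes $\sin^2\vartheta$ to $\sin^23\vartheta$. Hence $0\le W_i\le1$ on $E$, and

$$
\sum_{s:\ t\notin S_s}w_{s,i}(t)\le2^{-b-i},\qquad t\in S'.\tag{9}
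$$

For every regular $t$ we also have

$$
\sum_{i=0}^IW_i(t)>1/4.\tag{10}
$$

Otherwise we would reach the contradiction

$$
W_I(t)\ge w_{t,I}(t)=\frac{9^I}\rho\prod_{i<I}\Big(1-\frac43W_i(t)\Big)^2\ge\frac49 .
$$

Let $i_1,i_2,\dots$ be the list $0,\dots,I$ repeated $4b$ times. Put

$$
\theta_s=\sum_lw_{s,i_l}\prod_{l'<l}(1-W_{i_{l'}}),\qquad\theta_0=\prod_l(1-W_{i_l}).
$$

These polynomials are nonnegative on $E$, and their sum telescopes to one. By (9), the terms $\theta_s(t)$ with $t\notin S_s$ add up to at most $8b\,2^{-b}$. By (10), $\theta_0(t)\le e^{-b}$ if $t\notin S_0$.

The degree of $w_{s,i}$ is at most $D_in$, where $D_0=b$ and $D_{i+1}=3D_i+b+i+1$. This recursion gives $D_i\le3^{i+1}b$. Since $3^I\le3\sqrt\rho$, each $\theta_\alpha$ has degree at most $4bn\sum_iD_i\le54b^2\sqrt\rho\,n$. $\square$

*Proof of (5).* We show by induction on $|S'|$ that, for every $b\ge12$, there are polynomials $\phi_s$, $s\in S'$, nonnegative and with sum at most one on $E$, such that

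$$
\phi_s(s)\ge1-\sum_{l\ge0}\varepsilon_{b+l},\qquad
\deg\phi_s\le54n\sqrt{|S'|}\ \sum_{l\ge0}(b+l)^22^{-l/2}.
$$

For a single point take $\phi_s=1$. Otherwise apply lemma 2.6. For each nonempty $S_\alpha$, let $\phi_s^\alpha$ be given by the induction hypothesis with parameter $b+1$. Then

$$
\phi_s=\sum_{\alpha:\ s\in S_\alpha}\theta_\alpha\phi_s^\alpha
$$

has the required properties. Since $\sum_{b\ge12}\varepsilon_b<1/8$, the case $S'=S$, $b=12$ gives a selector of degree at most $C\sqrt r\,n$. Lemma 2.2 completes the proof. $\square$

## 3. EXAMPLES

### 3.1. Interval constraints

The first example concerns the priors used in [3]. For a finite union of arcs, condition (2) can be tested by semidefinite programming. By lemma 2.1 and theorem 2.1, testing it for neighboring sources determines $n_{\rm all}$ within an absolute constant factor. We now derive a more explicit estimate.

For a finite union $K$ of nondegenerate closed arcs, let $\mu_K$ be its equilibrium measure, with density $w_K$. This is the probability measure of least logarithmic energy on $\{e^{j\omega}\mid\omega\in K\}$. We use two known facts.

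First, if $K\subseteq K'$, then $\mu_{K'}(A)\le\mu_K(A)$ for Borel sets $A\subseteq K$ [15, §4.3].

Second, if $p\in\mathcal P_N$ and $|p|\le1$ on $K$, then $|p'|\le2\pi Nw_K\sqrt{1-p^2}$ in the interior of $K$ [16, 17]. If such a $p$ takes both values $1$ and $-1$ on an arc $J\subseteq K$, integration gives

$$
\mu_K(J)\ge\frac1{2N}.\tag{11}
$$

**Corollary 3.1** *Let $E\subseteq\mathbf T$ be a union of $\ell$ nondegenerate closed arcs. Let $\delta$ be the minimum of $\mu_{E\cup I}(I)$ over the closed arcs $I$ between consecutive sources. Then*

$$
\frac1{2\delta}<n_{\rm all}\le\frac{C\ell}\delta .
$$

*Proof.* Let $I$ have endpoints $s$ and $t$. It contains an arc $J$ on which $p_{st}$ passes from $1$ to $-1$ without leaving $[-1,1]$. By monotonicity and (11),

$$
\mu_{E\cup I}(I)=1-\mu_{E\cup I}(E\setminus I)\ge1-\mu_{E\cup J}(E\setminus I)\ge\mu_{E\cup J}(J)\ge\frac1{2(n_{\rm pair}-1)}.
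$$

This proves the lower bound.

For the upper bound, let $V$ be the Chebyshev polynomial of $K=E\cup I$ of degree $N=\lceil(\ell+3)/(2\delta)\rceil$. Let $K'$ be the union of its $2N$ bands. By (11) each band has $\mu_{K'}$-measure at least $1/(2N)$, and hence exactly $1/(2N)$.

The complement of $K$ has at most $\ell$ components. Each lies between two consecutive alternation points, so its intersection with $K'$ lies in a single band. Therefore

$$
\mu_{K'}(I)\ge1-\mu_K(K\setminus I)-\frac\ell{2N}\ge\delta-\frac\ell{2N}\ge\frac3{2N}.
$$

It follows that $I$ contains a whole band, on which $V$ has oscillation $2$. Thus $n_{\rm osc}\le N\le3\ell/\delta$, and theorem 2.1 applies. $\square$

For a single interval $|\omega|\le\beta<\pi$,

$$
w_E(\omega)=\frac{\cos(\omega/2)}{2\pi\sqrt{\sin^2(\beta/2)-\sin^2(\omega/2)}}.
$$

For large $n$, the constraint therefore reduces the order of the required spacing from $1/n$ to $\sin(\beta/2)/n$ at the center of the interval, and to $\tan(\beta/2)/n^2$ at its ends.

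The factor $\ell$ in the corollary cannot be dropped. Let $E$ consist of very short arcs around $\ell$ equally spaced points, and let $S$ be two adjacent points among them. Then $\delta$ is close to one, while Bernstein's inequality gives $n_{\rm osc}\ge\ell/(3\pi)$. The two-source test remains accurate for such priors, by theorem 2.1.

### 3.2. A two-dimensional prior

The second example proves (6). We construct a planar set on which bounded polynomials imitate low-degree polynomials on a Boolean cube.

Let $q=r-1$ and $N=2^q$. Define polynomials in two real variables $x,y$ by

$$
u_1=y,\qquad u_{i+1}=u_i^2-x^2,\quad i=1,\dots,q,
$$

and consider the curve $u_{q+1}=0$. For $x\ge2$ and $\sigma\in\{\pm1\}^q$, the backward recursion $u_i=\sigma_i\sqrt{x^2+u_{i+1}}$ defines a point $P(x,\sigma)=(x,u_1)$ on this curve. By induction,

$$
|u_i-\sigma_ix|\le1\quad\text{at }P(x,\sigma).\tag{12}
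$$

Let $D$ be the largest integer less than $N\sqrt q$. For a large parameter $\tau$, put $R=\tau^{N+1}$ and

$$
\xi_l=R\Big(1+\frac l{D\tau}\Big),\qquad l=0,\dots,D .
$$

The prior $E$ consists of the points $P(x,\sigma)$ with $x\in\{\tau,\xi_0,\dots,\xi_D\}$ and $\sigma\in\{\pm1\}^q$. The sources are the $r$ points $P(\tau,\sigma)$ for which $\sigma$ has at most one negative entry. All limits below are for $\tau\to\infty$ with $q$ fixed.

We place these points in $\mathbf T^2$ by the substitution

$$
\omega=\big(2\arctan(x/R^2),\ 2\arctan(y/R^2)\big).
$$

Then $\mathcal P_k$ consists of the functions

$$
\frac{f(x,y)}{(1+x^2/R^4)^k(1+y^2/R^4)^k},\tag{13}
$$

where $f$ is a real polynomial of degree at most $2k$ in each variable. For fixed $k$, the denominator tends to one uniformly on $E$.

*Proof of (6).* We first bound $n_{\rm pair}$. The polynomials

$$
f_i=\frac{u_i}\tau\Big(1-\frac xR\Big)^N,\qquad i=1,\dots,q,
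$$

have degree at most $2N$. By (12), $f_i(P(\tau,\sigma))\to\sigma_i$, and

$$
|f_i(P(\xi_l,\sigma))|\le(\xi_l+1)\tau^{-N-1}\to1 .
$$

Any two sources $s,t$ differ in some $\sigma_i$. For large $\tau$, normalizing $\pm f_i$ in (13) gives $p\in\mathcal P_N$ with $|p|<1$ on $E$, $p(s)>3/4$ and $p(t)<-3/4$. The pair $(1\pm p)/2$ is a selector for $\{s,t\}$. By lemma 2.2,

$$
n_{\rm pair}\le8N+3\le10N.\tag{14}
$$

Now suppose that $S$ is recovered with $n=\lfloor D/4\rfloor+1$ for arbitrarily large $\tau$. Lemma 2.1 and (13) give a polynomial $f$ of total degree at most $D$, with $|f|\le1+o(1)$ on $E$. Its value tends to $1$ at the source with $\sigma=\mathbf 1$, and to $-1$ at the other $q$ sources.

On the curve we can repeatedly replace $u_i^2$ by $x^2+u_{i+1}$, with $u_{q+1}=0$. Each replacement lowers the degree in $(u_1,\dots,u_q)$, and does not raise the total degree in $(x,u_1,\dots,u_q)$. Hence, on the curve,

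$$
f=\sum_{A\subseteq\{1,\dots,q\}}x^{|A|}c_A(x)\prod_{i\in A}\frac{u_i}x,
$$

where the $c_A$ are polynomials of degree at most $D$.

By (12), the matrix with entries $\prod_{i\in A}(u_i/x)$ evaluated at $P(x,\sigma)$, indexed by $\sigma$ and $A$, tends to the Hadamard matrix $(\prod_{i\in A}\sigma_i)$ as $x\to\infty$. The limit is invertible. Since $f$ is bounded on $E$, we conclude that

$$
x^{|A|}c_A(x)=O(1)\qquad\text{for }x\in\{\tau,\xi_0,\dots,\xi_D\}.
$$

The nodes $\xi_l$ have spacing $R/(D\tau)$ and lie within distance $2R$ of $\tau$. Lagrange interpolation of $c_A$ at these nodes therefore gives

$$
\tau^{|A|}c_A(\tau)=O\big(\tau^{|A|}R^{-|A|}\tau^D\big)=O\big(\tau^{D-N|A|}\big).
$$

This tends to zero when $|A|\ge\sqrt q$.

Along a subsequence, $f(P(\tau,\sigma))$ thus converges to a multilinear polynomial $g(\sigma)$ of degree less than $\sqrt q$. It satisfies $|g|\le1$ on $\{\pm1\}^q$, and hence on $[-1,1]^q$. Moreover $g(\mathbf 1)=1$, and $g=-1$ at the $q$ neighbors of $\mathbf 1$.

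We finish with a known variant of the argument of Nisan and Szegedy [18]. Every partial derivative of $g$ at $\mathbf 1$ equals one. So $h(t)=g(t,\dots,t)$ is bounded by one on $[-1,1]$ and has $h'(1)=q$. Markov's inequality gives $q\le(\deg h)^2<q$, a contradiction.

For all large $\tau$ we therefore have

$$
n_{\rm all}>\lfloor D/4\rfloor+1\ge N\sqrt q/4 .
$$

Together with (14), this proves (6) for $d=2$. For $d>2$ we append zero coordinates. Finally, replacing the points of $E$ by sufficiently small boxes preserves the selectors used for (14), and cannot decrease $n_{\rm all}$. $\square$

By (5), every subset of $k$ sources in this example is recovered with $C\sqrt k\,n_{\rm pair}$ samples per axis. Thus, for general planar priors, testing subsets of any fixed size does not determine $n_{\rm all}$ within a constant factor.

## 4. CONCLUSION

In one dimension, whatever resolution a frequency prior gains for pairs of sources is gained, up to an absolute constant, for all sources at once. In higher dimensions this remains true for product priors, with a constant that depends on the dimension. For general priors the worst-case loss is of order $\sqrt r$.

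The results concern complete, noise-free samples and the dictionary of complex exponentials. They do not cover missing sensors or the general matrix pencils of [3]. The constants in the proofs are large and have not been optimized. In the example of §3.2 the number of samples grows exponentially with $r$, so the loss may be smaller when $n$ and $r$ are comparable.

## 5. REFERENCES

[1] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Communications on Pure and Applied Mathematics*, vol. 67, no. 6, pp. 906–956, 2014.

[2] C. Fernandez-Granda, "Super-resolution of point sources via convex programming," *Information and Inference*, vol. 5, 2016.

[3] H.-H. Chao and L. Vandenberghe, "Extensions of semidefinite programming methods for atomic decomposition," in *Proc. IEEE ICASSP*, 2016.

[4] H.-H. Chao and L. Vandenberghe, "Semidefinite representations of gauge functions for structured low-rank matrix decomposition," *SIAM Journal on Optimization*, vol. 27, 2017.

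[5] K. V. Mishra, M. Cho, A. Kruger, and W. Xu, "Spectral super-resolution with prior knowledge," *IEEE Transactions on Signal Processing*, vol. 63, 2015.

[6] Z. Yang and L. Xie, "Frequency-selective Vandermonde decomposition of Toeplitz matrices with applications," *Signal Processing*, vol. 142, 2018.

[7] T. Bendory, S. Dekel, and A. Feuer, "Exact recovery of non-uniform splines from the projection onto spaces of algebraic polynomials," *Journal of Approximation Theory*, vol. 182, 2014.

[8] C. Poon, N. Keriven, and G. Peyré, "The geometry of off-the-grid compressed sensing," *Foundations of Computational Mathematics*, vol. 23, 2023.

[9] M. Dubiner, "The theory of multi-dimensional polynomial approximation," *Journal d'Analyse Mathématique*, vol. 67, 1995.

[10] F. Dai and A. Prymak, "Optimal polynomial meshes exist on any multivariate convex domain," 2022, arXiv:2205.14111.

[11] D. Pinasco and M. V. Venuti, "Optimal polynomial meshes beyond geometric boundary regularity via Green sublevels," 2026, arXiv:2608.27618.

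[12] J. S. Christiansen, B. Simon, and M. Zinchenko, "Asymptotics of Chebyshev polynomials, I: subsets of $\mathbf R$," *Inventiones Mathematicae*, vol. 208, 2017.

[13] R. Kothari, "An optimal quantum algorithm for the oracle identification problem," in *Proc. STACS*, 2014.

[14] P. Høyer, M. Mosca, and R. de Wolf, "Quantum search on bounded-error inputs," in *Proc. ICALP*, 2003.

[15] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[16] A. L. Lukashov, "Inequalities for derivatives of rational functions on several intervals," *Izvestiya: Mathematics*, vol. 68, 2004.

[17] V. Totik, "Bernstein- and Markov-type inequalities for trigonometric polynomials on general sets," *International Mathematics Research Notices*, 2015.

[18] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Computational Complexity*, vol. 4, 1994.
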